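# A Short Convergence Proof for Global Modulus-Based Synchronous Multisplitting Multi-Parameters TOR Methods, with a Corrected Extrapolation Range

Claude

*Autonomous unpublished manuscript*

**Abstract:** In 2017, Zhang and Gu stated a convergence theorem for a modulus-based multisplitting TOR method. It concerns linear complementarity problems with an $H_+$-matrix $A$, sign-compatible triangular splittings, and a diagonal parameter matrix $\Omega\ge\operatorname{diag}(A)$. In this paper, one estimate on a single row of the iteration replaces their case analysis and also proves that the problem is uniquely solvable. Their bound $\omega<2/(1+\rho')$ on the extrapolation parameter is false as printed: no $\omega>1$ works for all admissible $\Omega$ and all data. Under their remaining hypotheses, we prove convergence for every $0<\omega\le1$, which is the largest range independent of $\Omega$. We also prove it for $0<\omega<2/(1+\hat\rho)$, where $\hat\rho<1$ is an explicit replacement for $\rho'$ that depends on $\Omega$.

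**Keywords:** linear complementarity problem; modulus-based method; multisplitting; $H_+$-matrix; contraction

## 1. Introduction

Given $A\in R^{n\times n}$ and $q\in R^n$, the linear complementarity problem LCP$(q,A)$ asks for $z\in R^n$ with

$$z\ge0,\qquad r=Az+q\ge0,\qquad z^Tr=0. \tag{1}$$

For background, see [1]. In 2010, Bai [2] built splitting iterations on the modulus formulation of van Bokhoven [3]. In 2013, Bai and Zhang [4] introduced their multisplitting versions. In 2014, Cvetković and Kostić [5] and Zhang and Li [6] enlarged the admissible region of the accelerated overrelaxation (AOR) parameters. In 2017, Zhang and Gu [7] added a third relaxation parameter and an extrapolation parameter $\omega$. Their Theorem 4 is our subject.

The closest work on simplifying such proofs is that of Zhang, Zhang and Ren [8], applied to error control by Cvetković, Kostić, Šanca and Saed [9]. We claim no priority for working in a scaled maximum norm, and the full texts of [5,8,9] were not available for a line-by-line comparison. In 2026, Sengar, Kumar and Deepmala [10] treated a shifted single AOR splitting by comparison-matrix inverses and the regular splitting theorem. The scalar expression in (13) below also occurs in their analysis.

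Two other ideas used here are classical. Estimating a triangular sweep row by row goes back to Sassenfeld [11]; see also Hu [12]. Absorbing an extrapolation factor into a relaxation parameter is familiar from the AOR method [13].

Our proof treats all parameter cases, including $\omega>1$, in one induction on the rows. It needs no bound on an inverse matrix, no Perron–Frobenius or regular splitting theorem, and no prior solvability theorem for (1).

Theorem 4 of [7] cannot be proved as printed, because its range for $\omega$ is too large. Under its other hypotheses, Corollary 1 proves it for all $0<\omega\le1$ and on a corrected interval beyond $1$. Theorem 2 shows that a correction depending on $\Omega$ is unavoidable.

## 2. Notations and Lemmas

Inequalities and absolute values are taken entrywise. We write $x^+=\max\{x,0\}$ and $\mathbf 1=(1,\dots,1)^T$. For $v>0$, let $\|x\|_v=\max_i|x_i|/v_i$.

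Let $D=\operatorname{diag}(A)=\operatorname{diag}(d_i)$ and $B=D-A=(b_{ij})$. The matrix $A$ is an *$H_+$-matrix* if all $d_i>0$ and $\langle A\rangle=D-|B|$ has a nonnegative inverse. Throughout, $A$ is an $H_+$-matrix, $\Omega=\operatorname{diag}(\Omega_i)\ge D$, and $\gamma>0$. Put

$$J=D^{-1}|B|,\qquad \rho=\rho(J),\qquad \kappa=\max_i\Omega_i/d_i\ge1,$$

where $\rho(\cdot)$ is the spectral radius, and define

$$R(x)=(\Omega+A)x-(\Omega-A)|x|+\gamma q. \tag{2}$$

The next two lemmas are standard (see [2] and [14]). We prove them to keep the paper self-contained.

**Lemma 1.** *The solutions of (1) are exactly the vectors $z=(|x|+x)/\gamma$ with $R(x)=0$.*

**Proof.** The formulas $z=(|x|+x)/\gamma$ and $r=\Omega(|x|-x)/\gamma$ map $R^n$ bijectively onto the pairs $z,r\ge0$ with $z^Tr=0$. The inverse is $x=\frac\gamma2(z-\Omega^{-1}r)$. Under this map, $R(x)=\gamma(Az+q-r)$. □

**Lemma 2.** *We have $\rho<1$. For each $\sigma>\rho$ there is a vector $v>0$ with $|B|v\le\sigma Dv$.*

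**Proof.** The vector $u=\langle A\rangle^{-1}\mathbf 1\ge0$ satisfies $u=Ju+D^{-1}\mathbf 1$. Hence $u>0$ and $Ju<u$, so $\rho\le\|J\|_u<1$. For $\sigma>\rho$, the series $v=\sum_{j\ge0}(J/\sigma)^j\mathbf 1\ge\mathbf 1$ converges, and $Jv=\sigma(v-\mathbf 1)\le\sigma v$. □

## 3. Global Modulus-Based Synchronous Multisplitting Multi-Parameters TOR Methods

For $k=1,\dots,l$, let $E_k\ge0$ be diagonal matrices with $\sum_kE_k=I$. Let $L_k$ and $F_k$ be strictly lower triangular. As in [7], assume that the splittings are sign-compatible:

$$A=D-L_k-F_k-U_k,\qquad \langle A\rangle=D-|L_k|-|F_k|-|U_k|. \tag{3}$$

The parameters satisfy $\alpha_k>0$, $\beta_k,\gamma_k\ge0$ and $\omega>0$. These assumptions and those of Section 2 are our *standing assumptions*. Write

$$P_k=\alpha_k\Omega+D,\qquad T_k=\beta_kL_k+\gamma_kF_k.$$

**Method 1** (GMSMMTOR [7]). *Choose $x^{(0)}\in R^n$. For $m=0,1,\dots$ and each $k$, solve*

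$$\begin{aligned}(P_k-T_k)x^{(m,k)}={}&[(1-\alpha_k)D+(\alpha_k-\beta_k)L_k+(\alpha_k-\gamma_k)F_k+\alpha_kU_k]x^{(m)}\\&+\alpha_k[(\Omega-A)|x^{(m)}|-\gamma q].\end{aligned} \tag{4}$$

*Then set*

$$x^{(m+1)}=\omega\sum_{k=1}^lE_kx^{(m,k)}+(1-\omega)x^{(m)},\qquad z^{(m+1)}=\frac{|x^{(m+1)}|+x^{(m+1)}}{\gamma}. \tag{5}$$

Two observations prepare the analysis.

First, the matrix in the first bracket of (4) is $D-T_k-\alpha_kA$. So (4) says that $(P_k-T_k)(x^{(m,k)}-x^{(m)})=-\alpha_kR(x^{(m)})$. Therefore $x^{(m+1)}=\Phi(x^{(m)})$, where

$$\Phi(x)=x-\omega WR(x),\qquad W=\sum_{k=1}^l\alpha_kE_k(P_k-T_k)^{-1}. \tag{6}$$

The matrix $W$ is lower triangular with positive diagonal. Thus the fixed points of $\Phi$ are exactly the zeros of $R$.

Second, (3) gives $|L_k+F_k+U_k|=|B|=|L_k|+|F_k|+|U_k|$. So the nonzero $(i,j)$ entries of $L_k,F_k,U_k$ all have the sign of $b_{ij}$. For each fixed $k$ we may therefore write

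$$(T_k)_{ij}=t_{ij}b_{ij},\qquad 0\le t_{ij}\le\max\{\beta_k,\gamma_k\},\qquad t_{ij}=0\ \text{ for } j\ge i. \tag{7}$$

**Remark 1.** Taking $F_k=0$ and $\omega=1$ gives the method MSMMAOR of [6]. If, in addition, the parameters do not depend on $k$, it is the method MSMAOR of [4]. Table 1 compares the convergence conditions.

**Table 1.** Sufficient conditions for convergence under the standing assumptions. The numbers $\Delta_k$ and $\hat\rho$ are defined in (14).

| Method | Relaxation parameters | Extrapolation | Ref. |
|---|---|---|---|
| MSMAOR | $0<\beta\le\alpha<1/\rho$ | $\omega=1$ | [4] |
| MSMMAOR | $0<\beta_k\le\alpha_k\le1$, or $0<\beta_k<1/\rho$ and $1<\alpha_k<1/\rho$ | $\omega=1$ | [6] |
| GMSMMTOR | $\Delta_k>0$ | $0<\omega<2/(1+\hat\rho)$ | Corollary 1 |

## 4. Convergence Analysis

We say that Method 1 *converges* if (1) has a unique solution $z_*$ and $z^{(m)}\to z_*$ for every $x^{(0)}\in R^n$. In 2017, Zhang and Gu asserted the following, where $1/0$ is read as $\infty$.

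**Claim 1** ([7], Theorem 4). *Under the standing assumptions, suppose that for each $k$*

$$0<\beta_k,\gamma_k\le\alpha_k\le1\qquad\text{or}\qquad 0<\beta_k,\gamma_k<1/\rho,\quad 1<\alpha_k<1/\rho, \tag{8}$$

*with $\beta_k$ and $\gamma_k$ on the same side of $\alpha_k$. Then Method 1 converges for $0<\omega<2/(1+\rho')$, where*

$$\rho'=\max_k\{1-2\alpha_k+2\alpha_k\rho_\epsilon,\ \ 2\max\{\beta_k,\gamma_k\}\rho_\epsilon-1,\ \ 2\alpha_k\rho_\epsilon-1\}. \tag{9}$$

The number $\rho_\epsilon=\rho(J+\epsilon\mathbf 1\mathbf 1^T)$ is defined only inside the proof in [7]. There $\epsilon>0$ is taken small enough to give $\rho'<1$, with no reference to $\Omega$.

Our main result is as follows.

**Theorem 1.** *Under the standing assumptions, put $\tau=\max\{1,\omega\}$ and*

$$\mu_k=\max\{\tau\alpha_k,\beta_k,\gamma_k\},\qquad \nu_k=\min\{\tau\alpha_k,\ 1-(\tau-1)\alpha_k\kappa\}.$$

*If*

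$$\rho\mu_k<\nu_k,\qquad k=1,\dots,l, \tag{10}$$

*then $\Phi$ is a contraction in a weighted maximum norm, and Method 1 converges.*

**Proof.** Choose $\sigma>\rho$ with $\sigma\mu_k<\nu_k$ for all $k$, and take $v$ from Lemma 2. Put

$$\eta=\min_k\frac{2(\nu_k-\sigma\mu_k)}{1+\alpha_k\kappa}>0,\qquad \Psi_k(x)=x-\tau\alpha_k(P_k-T_k)^{-1}R(x).$$

We show that each $\Psi_k$ has Lipschitz constant at most $1-\eta$ in $\|\cdot\|_v$. Fix $k$ and drop it from the notation. Write $a=\tau\alpha$ and $p_i=\alpha\Omega_i+d_i$.

For $x\ne x'$, let $e,g,f$ be the differences $x-x'$, $|x|-|x'|$, $\Psi(x)-\Psi(x')$, each divided by $\|x-x'\|_v$. Then $|g|\le|e|\le v$, and

$$(P-T)(f-e)=-a[(\Omega+A)e-(\Omega-A)g].$$

By (7), row $i$ of this equation is

$$p_if_i=(p_i-a\Omega_i-ad_i)e_i+a(\Omega_i-d_i)g_i+\sum_jb_{ij}\big[t_{ij}f_j+(a-t_{ij})e_j+ag_j\big]. \tag{11}$$

Since $p_i-a\Omega_i=d_i-(\tau-1)\alpha\Omega_i$, the absolute values of the coefficients add up as follows:

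$$|p_i-a\Omega_i-ad_i|+a(\Omega_i-d_i)=p_i-2\min\{ad_i,\ p_i-a\Omega_i\}\le p_i-2\nu d_i, \tag{12}$$

$$t_{ij}+|a-t_{ij}|+a=2\max\{a,t_{ij}\}\le2\mu. \tag{13}$$

Suppose that $|f_j|\le v_j$ for all $j<i$, which is vacuous for $i=1$. Only these $f_j$ occur on the right of (11), so

$$p_i|f_i|\le(p_i-2\nu d_i)v_i+2\mu(|B|v)_i\le\big[p_i-2(\nu-\sigma\mu)d_i\big]v_i\le(1-\eta)p_iv_i.$$

The last step uses $p_i\le(1+\alpha\kappa)d_i$. By induction on $i$, we get $|f|\le(1-\eta)v$, as required.

By (6),

$$\Phi(x)=\Big(1-\frac\omega\tau\Big)x+\frac\omega\tau\sum_kE_k\Psi_k(x),$$

which is a convex combination in each component. Hence $\Phi$ has Lipschitz constant at most $1-\omega\eta/\tau<1$. By Banach's fixed point theorem, $x^{(m)}$ converges to the unique fixed point of $\Phi$, which is the unique zero of $R$. Lemma 1 completes the proof. □

To compare this with Claim 1, put

$$c_k=\max\{\alpha_k,\beta_k,\gamma_k\},\qquad \Delta_k=\min\{\alpha_k,1\}-\rho c_k,\qquad \hat\rho=\max_k\Big\{1-\frac{2\Delta_k}{1+\alpha_k\kappa}\Big\}. \tag{14}$$

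**Corollary 1.** *Under the standing assumptions, suppose that $\Delta_k>0$ for all $k$. This holds whenever (8) does. Then $0\le\hat\rho<1$, and Method 1 converges for*

$$0<\omega<\frac{2}{1+\hat\rho}.$$

*In particular, it converges for every $0<\omega\le1$, whatever $\Omega\ge D$ is.*

**Proof.** The two alternatives in (8) give $\Delta_k=\alpha_k(1-\rho)>0$ and $\Delta_k=1-\rho c_k>0$, respectively. Also $0<2\Delta_k\le1+\alpha_k\kappa$, so $0\le\hat\rho<1$.

For $\omega\le1$, condition (10) is exactly $\Delta_k>0$. For $1<\omega<2/(1+\hat\rho)$, we have $\omega(1+\alpha_k\kappa-\Delta_k)<1+\alpha_k\kappa$. Therefore

$$\rho\mu_k\le\omega\rho c_k\le\omega(1-\Delta_k)<1-(\omega-1)\alpha_k\kappa.$$

Moreover, $\omega\rho c_k<\omega\alpha_k$ because $\Delta_k>0$. So (10) holds again. □

**Remark 2.** The requirement that $\beta_k$ and $\gamma_k$ lie on the same side of $\alpha_k$ is not needed. For MSMAOR, the region $\Delta_k>0$ should be credited to Cvetković and Kostić [5].

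**Remark 3.** Under (8), the value of $\rho'$ at $\epsilon=0$ is $\max_k\{1-2\Delta_k\}$. It differs from $\hat\rho$ only by the missing denominators $1+\alpha_k\kappa$. They are lost in [7] through the inequality $M_k^{-1}\ge D^{-1}$, where $M_k=P_k-\beta_k|L_k|-\gamma_k|F_k|$. That inequality is false, since $(M_k^{-1})_{ii}=1/(\alpha_k\Omega_i+d_i)<1/d_i$.

**Remark 4.** Under (8), $\rho'$ is continuous in $\epsilon$, is less than $\hat\rho$ at $\epsilon=0$, and tends to infinity with $\epsilon$. So some $\epsilon>0$, depending on $\Omega$, gives $\rho'=\hat\rho<1$. With this choice of the unspecified $\epsilon$, Corollary 1 proves Claim 1 word for word.

The next theorem shows that no choice independent of $\Omega$ can do the same.

**Theorem 2.** *Fix any $A,E_k,L_k,F_k,U_k,\alpha_k,\beta_k,\gamma_k,\gamma$ satisfying the standing assumptions, and any $\omega>1$. Let $\Omega=tD$ with $t$ sufficiently large. Then there are $q\in R^n$ and $x^{(0)}\ge0$ for which $z^{(m)}$ alternates between two distinct vectors.*

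**Proof.** For $0\le s\le1$, put

$$S=\operatorname{diag}(s,1,\dots,1),\qquad G(s)=\omega W[AS+\Omega(I-S)].$$

As $t\to\infty$, (6) gives $tW\to D^{-1}$, so $W\to0$ and $W\Omega\to I$. Hence $\det(I-G(s))\to1-\omega(1-s)$. For large $t$, this determinant is negative at $s=0$ and positive at $s=1$. So there are $s\in(0,1)$ and $e\ne0$ with $G(s)e=e$, and we may assume that $e_1\ge0$.

Put $x=(Se)^+$ and $x'=x-e$. Then $x'_1=-(1-s)e_1\le0$, and $x'_i=(-e_i)^+$ for $i\ge2$. Hence $x^+-(x')^+=Se\ne0$. Since $R(x)=2Ax^++2\Omega(x-x^+)+\gamma q$, we obtain

$$\omega W[R(x)-R(x')]=2G(s)e=2e.$$

As $W$ is nonsingular, we can choose $q$ so that $\omega WR(x)=e$. Then $\omega WR(x')=-e$, so $\Phi(x)=x'$ and $\Phi(x')=x$. Take $x^{(0)}=x$. The two resulting values of $z^{(m)}$ differ by $2Se/\gamma\ne0$. □

**Remark 5.** Fix $A$, the multisplitting, and parameters satisfying (8). By Corollary 1 and Theorem 2, Method 1 converges for all $q$ and all $\Omega\ge D$ if and only if $0<\omega\le1$.

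## 5. Numerical Example

The following exact computation shows that Claim 1 fails for small $\epsilon$ even when $\Omega=D$. Take

$$A=\begin{pmatrix}1&3/5\\3/5&1\end{pmatrix},\qquad q=-\tfrac85\mathbf 1,\qquad \Omega=D=I,\qquad\gamma=2.$$

Let $l=1$, $L_1=F_1=0$, $U_1=B$, $\alpha_1=1$ and $\beta_1=\gamma_1=1/2$. Then $z_*=\mathbf 1$ and $\rho=3/5$, and (3) and (8) hold.

Here $\rho_\epsilon=3/5+2\epsilon$ and $\rho'=2\rho_\epsilon-1$. So Claim 1 allows $\omega<1/(3/5+2\epsilon)$. This includes $\omega=5/4$ for every $0<\epsilon<1/10$.

On the other hand, $W=\frac12I$, and for $\xi\ge0$ we have $R(\xi\mathbf 1)=\frac{16}5(\xi-1)\mathbf 1$. With $\omega=5/4$, this gives $\Phi(\xi\mathbf 1)=(2-\xi)\mathbf 1$. Starting from $x^{(0)}=0$, the sequence $z^{(m)}$ alternates between $(0,0)^T$ and $(2,2)^T$.

In this example $\hat\rho=3/5$, so Corollary 1 gives convergence for all $0<\omega<5/4$. Its upper bound therefore cannot be increased in general.

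## 6. Conclusions

For $H_+$-matrices, sign-compatible splittings and $\Omega\ge D$, convergence of the GMSMMTOR method under (10) follows from the row identity (11) and two scalar estimates. This proves the theorem of Zhang and Gu on the largest range of $\omega$ that is independent of $\Omega$, namely $0<\omega\le1$. Their larger printed range is false, and it becomes valid once $\rho'$ is replaced by $\hat\rho$. The corrected bound is attained in an example. We do not claim that it is the exact threshold for each individual pair $(A,\Omega)$.
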